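# Sharp conditions for the moving sum procedure in factor models with weak factors or few series

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when the moving sum test for change points in a factor model, computed from principal components, has a Gumbel null limit. Consider $N$ series observed at $T$ dates, factors of strength $\lambda$, moments of order $\nu>4$ and a bandwidth $\gamma=o(T)$. We show that the limit holds throughout a class of models with dependent and heteroscedastic errors if and only if
$$T^{4/\nu}\ \ll\ \gamma\log(T/\gamma)\ \ll\ \Big(\frac{\lambda T}{N+T}\Big)^2 .$$
Thus neither pervasive factors nor $\sqrt T/N\to0$ is needed. For stationary panels with pervasive factors, no relation between $N$ and $T$ is needed at all. We also correct the centring constant in the existing limit theorem, and extend the guarantees for change point estimation to weak factors and a diverging number of changes.

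*Keywords:* data segmentation, MOSUM, weak factors, Gumbel limit

*MSC subject classification:* 62M10, 62H25

## 1 Introduction

Factor models describe the co-movements of many time series through a few latent variables, and over long samples their loadings cannot be assumed constant. A change in the loadings can be rewritten as a change in the covariance of an enlarged vector of factors. A common strategy is therefore to estimate the factors by principal components and to monitor their second moments. Han and Inoue (2015), Baltagi et al. (2021) and Bai et al. (2024) give tests of this kind. Their null distributions are derived for pervasive factors and under $\sqrt T/N\to0$, where $N$ is the number of series and $T$ the sample size.

The work closest to ours is Barigozzi, Cho and Trapani (2024), henceforth BCT. They apply the moving sum (MOSUM) method of Hušková and Slabý (2001) and Eichinger and Kirch (2018) to the estimated factors. Their Theorem 1 states a Gumbel null limit for pervasive factors with $\nu>8$ moments, provided that $N\gg T^{1/2+\epsilon}$ and that the bandwidth satisfies
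$$\gamma\gg\max\{T^{4/\nu},(T/N)^2\}\log(T/\gamma).$$
This is demanding for long panels: in their application, $\gamma=227$ while $(T/N)^2>3500$. Their Theorem 3 locates finitely many, linearly spaced changes, and its localisation rate requires more than sixteen moments.

Later work has concentrated on estimation. Duan et al. (2025) study quasi-likelihood estimators, which recover changes of the factor space exactly. Zhang et al. (2026) and Cen and Cho (2026) treat tensor and matrix data, with pervasive factors and linearly spaced changes in the loadings. For weak factors, Bai and Ng (2023), Choi and Yuan (2024) and Fan et al. (2024) develop inference on individual factors and loadings. These results do not give the null law of a scan over unknown dates.

We keep the statistic of BCT and make four contributions.

1. Theorem 1 gives a necessary and sufficient condition for the Gumbel limit over a class of models with $\nu>4$ moments and possibly weak factors. For pervasive factors, a valid bandwidth exists as soon as $N\gg T^{2/\nu}$.
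2. Theorem 2 shows that, under the assumptions BCT make on the errors, $N$ of order $T^{1/3}$ can suffice. Under stationarity, $N$ need not grow at all.
3. The centring in BCT is too small by $\log 3$, so their nominal 5% test has asymptotic size about 14.3%. The correct constant is the one known for observed data (Kirch and Reckruehm, 2024).
4. Theorem 3 gives consistency and the localisation rate of BCT under the conditions of Theorem 1, for any number of changes at distance $2\gamma$ or more.

The main step is to compare the principal components on each window with those of a coupled panel from which the window has been deleted. The idea is related to the leave-neighbour-out analysis of Choi and Yuan (2024). We implement it through a fixed point equation for the eigenspace, in the manner of Stewart (1973). The comparison loses no logarithmic factor, which is why it yields an exact condition. For the observed-factor problem we use truncation and blocking, as in Berkes et al. (2014), and treat windows containing a large observation separately. That single observations can dominate a scan statistic is well known; see Mikosch and Račkauskas (2010).

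Section 2 describes the model and the procedure, Section 3 states the results and Section 4 concludes. All proofs are in the Appendix.

**Notations.** Limits are taken as $T\to\infty$, and $x_T\ll y_T$ means $x_T/y_T\to0$. The dimension $N$ and the law of the data may depend on $T$. The number of factors, the exponents and the constant $c_0$ in the assumptions may not. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $|x|_p=(\mathsf E\|x\|^p)^{1/p}$. Intervals of dates are sets of integers, and $A_I$ consists of the rows of $A$ indexed by $I$. The operator $\mathrm{Vech}$ stacks the lower triangle of a symmetric matrix.

## 2 MOSUM procedure for data segmentation

### 2.1 Model

We use the pseudo factor representation of BCT,
$$X_t=\Lambda g_t+e_t,\qquad g_t=A_jf_t\quad\text{for }k_j<t\le k_{j+1},\tag{1}$$
where $0=k_0<k_1<\dots<k_{R+1}=T$, $\Lambda\in\mathbb R^{N\times r}$ and $A_j\in\mathbb R^{r\times r}$. The number $r\le N$ is known. With dates as rows, (1) reads $X=G\Lambda^\top+E$. Under the null hypothesis $\mathcal H_0:R=0$ we take $A_0=I$. The $j$th change and its size are
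$$\delta_j=\mathrm{Vech}\big(\mathsf E g_{k_j+1}g_{k_j+1}^\top-\mathsf E g_{k_j}g_{k_j}^\top\big),\qquad d_j=\|\delta_j\|.$$

### 2.2 Methodology

Let $\hat G=(\hat g_1,\dots,\hat g_T)^\top$ be $\sqrt T$ times the $r$ leading orthonormal eigenvectors of $XX^\top$. For $\gamma\le k\le T-\gamma$, let $w_{k,t}$ equal $1$ on $(k,k+\gamma]$, $-1$ on $(k-\gamma,k]$ and $0$ elsewhere. For a sequence $u=\{u_t\}$, define its moving sum and its Bartlett form by
$$M_k(u)=\frac1{\sqrt{2\gamma}}\sum_tw_{k,t}u_t,\qquad \mathcal V(u)=\frac1T\sum_{s,t=1}^T\Big(1-\frac{|s-t|}{m+1}\Big)_+u_su_t^\top .$$
With $\hat u_t=\mathrm{Vech}(\hat g_t\hat g_t^\top-I)$ and $\hat V=\mathcal V(\hat u)$, the statistic of BCT is
$$\mathcal T(k)=\|\hat V^{-1/2}M_k(\hat u)\|,\qquad \mathcal T=\max_{\gamma\le k\le T-\gamma}\mathcal T(k).$$
We set $\mathcal T=\infty$ if $\hat V$ is singular. Throughout, $L=\log(T/\gamma)$ and
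$$\gamma/T\to0,\qquad L/m\to0,\qquad \log m/\log T\to0 .\tag{2}$$
The lag $m=\lceil\log^2T\rceil$ always qualifies.

For estimation, fix $\eta\in(0,1)$ and a threshold $\Theta_T$. A date $\hat k$ is selected if $\mathcal T(\hat k)>\Theta_T$ and $\hat k$ is the smallest maximiser of $\mathcal T(k)$ over $|k-\hat k|\le\eta\gamma$. The selected dates are $\hat k_1<\dots<\hat k_{\hat R}$.

## 3 Theoretical properties

### 3.1 Assumptions

Let $\{\varepsilon_t\}_{t\in\mathbb Z}$ be i.i.d. random elements, and write $\mathsf E_{t,l}=\mathsf E(\,\cdot\mid\varepsilon_t,\dots,\varepsilon_{t-l+1})$.

**Definition 1.** A sequence $u_t=\psi_t(\varepsilon_t,\varepsilon_{t-1},\dots)$ is a *$(p,\alpha)$-shift* if $|u_t|_p\le c$ and $|u_t-\mathsf E_{t,l}u_t|_p\le c\,l^{-\alpha}$ for all $t$ and $l\ge1$, with $c$ independent of $T$. It is *stationary* if $\psi_t$ does not depend on $t$.

For centred stationary sequences this is equivalent to the decomposability used by BCT; see also Wu (2005).

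**Assumption 1.** $\{f_t\}$ is a centred stationary $(\nu,\alpha)$-shift with $\nu>4$ and $\alpha>2$. The long-run covariance matrix of $\mathrm{Vech}(f_tf_t^\top)$ is at least $c_0^{-1}I$.

**Assumption 2.** $\Lambda$ and the $A_j$ are deterministic, with $\Lambda^\top\Lambda\succeq\lambda I$ for some $\lambda=\lambda_T>0$. Also $\max_j\|A_j\|\le c_0$ and $T^{-1}\sum_t\mathsf Eg_tg_t^\top\succeq c_0^{-1}I$.

**Assumption 3.**

(i) $\mathsf Ee_t=0$ and $\mathsf Ef_te_t^\top=0$. For some $\beta>\max\{2,(\nu+2)/8\}$, the sequence $\{v^\top e_t\}$ is a $(\nu,\beta)$-shift, uniformly over unit vectors $v\in\mathbb R^N$.

(ii) $\|E\|^2=O_P(N+T)$.

Pervasive factors have $\lambda\asymp N$. Assumption 2 permits weaker factors, factors of different strengths and repeated eigenvalues. The errors may be nonstationary and need not be independent of the factors. Part (ii) of Assumption 3 is customary for weak factors (Bai and Ng, 2023). An example is $e_t=\sum_{l\ge0}C_{t,l}v_{t-l}$, where the $v_t$ have i.i.d. centred sub-Gaussian entries independent of the factors and $\sup_t\|C_{t,l}\|\le c(l+1)^{-\beta-1}$.

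Assumption 3 and the conditions that BCT place on the errors are not nested. We cover the latter through the following alternative.

**Assumption 4.** $\lambda=N/c_0$ and, for some $q>2$:

(i) $|e_t|_{2q}+|\Lambda^\top e_t|_{2q}\le c_0\sqrt N$ for all $t$;

(ii) $|\sum_{t\in I}g_te_t^\top\Lambda|_q\le c_0\sqrt{N|I|}$ for all intervals $I$;

(iii) $\|E^\top G\|=O_P(\sqrt{NT})$ and $\|E\|^2=O_P(T+N\sqrt T)$.

The hypotheses of Theorem 1 of BCT imply Assumptions 1, 2 and 4 with some $q>4$. Part (i) follows from their Assumption 3(ii)–(iv), and part (iii) from their Assumptions 3(v)–(vi) and 4(iii). Part (ii) is their Assumption 4(ii). They display that bound for the trace and use it in arguments written for $r=1$; for $r>1$ we read it entrywise.

### 3.2 Asymptotic null distribution

Let $d=r(r+1)/2$ and
$$a_T=\sqrt{2L},\qquad b_T=2L+\frac d2\log L+\log\frac32-\log\Gamma\Big(\frac d2\Big),\qquad \rho=\frac{N+T}{T\lambda}.$$
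The number $\rho$ measures the squared norm of the errors relative to that of the weakest factor component. The limit of interest is
$$\mathsf P(a_T\mathcal T-b_T\le x)\to\exp(-2e^{-x})\quad\text{for all }x\in\mathbb R.\tag{3}$$

**Theorem 1.** *Fix $r\ge1$ and $\nu>4$, and let the sequences $N$, $\lambda$, $\gamma$ and $m$ be given and satisfy (2). Then (3) holds for every sequence of models satisfying $\mathcal H_0$ and Assumptions 1–3 if and only if*
$$\frac{T^{4/\nu}}{\gamma L}\to0\tag{4}$$
*and*
$$\rho\sqrt{\gamma L}\to0.\tag{5}$$

Condition (4) prevents a single observation from dominating a window. It is weaker than the corresponding condition of BCT by a factor $L^2$. Condition (5) prevents changes in the variance of the errors from appearing as changes in the estimated factors. If either condition fails, the proof constructs a model for which the test over-rejects at all small levels, along a subsequence.

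A bandwidth satisfying both conditions exists exactly when
$$\lambda\gg T^{2/\nu}(1+N/T).$$
For pervasive factors this reads $N\gg T^{2/\nu}$. For $N\asymp T$ and $\lambda=N^\kappa$ it reads $\kappa>2/\nu$, so every positive exponent is covered when there are enough moments.

The next theorem treats pervasive factors without Assumption 3.

**Theorem 2.** *Suppose that $\mathcal H_0$, (2) and (4) hold. Then (3) holds in each of the following cases.*

*(a) Assumptions 1, 2 and 4 hold, and*
$$(T/\gamma)^{1/q}\sqrt{\gamma L}+(T/\gamma)^{2/q}L\ll N.\tag{6}$$

*(b) $N\ge r$ is arbitrary, and $x_t=N^{-1/2}X_t$ is a stationary $(\nu,\alpha)$-shift with $\nu>4$ and $\alpha>2$. The $r$th eigenvalue of $\mathsf Ex_tx_t^\top$ exceeds the next one (zero if $N=r$) by at least $c_0^{-1}$. With $U$ the matrix of its $r$ leading eigenvectors, the long-run covariance matrix of $\mathrm{Vech}(U^\top x_tx_t^\top U)$ is at least $c_0^{-1}I$.*

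In both theorems, the conclusion (3) persists if $\hat V$ is replaced by any symmetric $\tilde V$ with $\|\tilde V-\hat V\|=o_P(1/L)$.

When $q>4$, condition (6) holds if $(\gamma T)^{1/4}+(T/\gamma)^{1/2}=O(N)$. This is true for every $\gamma$ when $\sqrt T=O(N)$, so part (a) covers the setting of BCT. For $\nu\ge12$, it also allows $N\asymp\gamma\asymp T^{1/3}$.

Part (b) compares the estimated factors with population principal components, as is usual for functional data (Stoehr et al., 2021). Consider a stationary model satisfying Assumptions 1, 2 and 3(i), in which all eigenvalues of $\Lambda^\top\Lambda$ are of order $N$. The errors then perturb both matrices in (b) by $O(N^{-1/2})$. Hence (b) applies once $N$ exceeds a constant that does not depend on $T$.

**Remark 1.** BCT centre with $\log(1/2)$ in place of $\log(3/2)$. Their proof approximates the MOSUM process by $\{\mathbb B(t+1)-\mathbb B(t-1)\}/\sqrt2$, where $\mathbb B$ is a Brownian motion. The correct process is $\{\mathbb B(t+1)-2\mathbb B(t)+\mathbb B(t-1)\}/\sqrt2$, whose correlation at small lags $h$ is $1-3|h|/2$. By Theorem 2(a), the limit under their centring is $\exp(-6e^{-x})$. Their 5% critical value therefore has asymptotic size $1-0.95^3\approx0.143$.

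### 3.3 Consistency in multiple change point estimation

**Theorem 3.** *Suppose that $\gamma/T\to0$ and that Assumptions 1, 2 and (4) hold, together with either Assumption 3 and (5), or Assumption 4 and (6). Let*
$$\min_{0\le j\le R}(k_{j+1}-k_j)\ge2\gamma,\qquad \sqrt L\ll\Theta_T\ll\sqrt\gamma\min_{1\le j\le R}d_j .$$
*Replace $\hat V$ by any positive definite $\tilde V$ with $\|\tilde V\|+\|\tilde V^{-1}\|=O_P(1)$. Then:*

*(a) for every $\epsilon>0$, $\ \mathsf P(\hat R=R,\ \max_j|\hat k_j-k_j|\le\epsilon\gamma)\to1$;*

*(b) for every sequence $j=j_T\in\{1,\dots,R\}$, $\ d_j^2|\hat k_j-k_j|=O_P(1)$.*

Here $R$ may be of order $T/\gamma$. If $R$ is bounded, (b) holds for the maximum over $j$. This is the rate in Theorem 3(b) of BCT, with $\nu>4$ in place of $\nu>16$. Neither the detection condition nor the rate deteriorates when the factors are weak, as long as (5) holds.

## 4 Conclusions

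The Gumbel calibration of the factor MOSUM test is valid over the class of Theorem 1 exactly when $\gamma\log(T/\gamma)$ lies between $T^{4/\nu}$ and $\rho^{-2}$. In that range, estimating the factors does not affect the order of the localisation error either.

Necessity refers to the class, and particular models can do better, as Theorem 2(b) shows. We have not determined how far (5) can be relaxed for stationary panels with weak factors. Our results are asymptotic, and they take $r$ to be fixed and known.

## Appendix A. Proofs

Positive constants $c$ and $C$ do not depend on $T$ and may change between lines. We write w.h.p. for "with probability tending to one". Let $S^*(u;I)$ be the maximum of $\|\sum_{t\in I'}u_t\|$ over subintervals $I'\subset I$, and define the blocks
$$I_i=((i-1)\gamma,(i+1)\gamma]\cap[1,T],\qquad 1\le i\le\lceil T/\gamma\rceil .$$
Every interval of length at most $\gamma$ lies in a block, so $\max_k\|M_k(u)\|\le\sqrt{2/\gamma}\,\max_iS^*(u;I_i)$. Under (4), $\gamma\ge T^c$ for large $T$.

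Besides textbook inequalities, we use four published results.

**(F1)** (Fuk and Nagaev, 1971, in maximal form.) For independent centred real $u_t$ and $p>2$,
$$\mathsf P(S^*(u;I)>x)\le C_px^{-p}\sum_{t\in I}|u_t|_p^p+2\exp\Big(-c_px^2\big/\sum_{t\in I}|u_t|_2^2\Big).$$

**(F2)** (Zaitsev, 1998.) Take $n\le T$ i.i.d. centred vectors of fixed dimension, with identity covariance and norm at most $b\ge1$. They can be coupled with i.i.d. standard normal vectors so that the partial sums differ by $O_P(b\log T)$, uniformly in the index and in the law.

**(F3)** (Kirch and Reckruehm, 2024, Theorem 2.1(a), for Gaussian data.) Let $\omega_k=M_k(z)$ with $z_t$ i.i.d. $\mathcal N(0,I_d)$. If $T^c\le\gamma\ll T$, then $a_T\max_k\|\omega_k\|-b_T$ converges in law to a variable $\mathcal G$ with distribution function $\exp(-2e^{-x})$.

**(F4)** (Móricz, 1976.) If $q>2$ and $|\sum_{t\in I}u_t|_q\le b\sqrt{|I|}$ for all intervals $I$, then $|S^*(u;I)|_q\le C_qb\sqrt{|I|}$.

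Note that $|u_t-\mathsf E_{t,l}u_t|_p\le2|u_t-u'|_p$ for any function $u'$ of $\varepsilon_t,\dots,\varepsilon_{t-l+1}$. Hence Lipschitz maps preserve $(p,\alpha)$-shifts, and a product of two of them is a $(p/2,\alpha)$-shift. By Jensen's inequality, $\{\mathsf E_{t,l}u_t\}$ is a $(p,\alpha)$-shift uniformly in $l$.

### A.1 Preliminary lemmas

The first lemma is a nonstationary variant of an inequality of Liu et al. (2013).

**Lemma A.1.** *Let $u$ be a centred $(p,2)$-shift of fixed dimension with $p>2$, and let $|I|=n$. For all $x>0$,*
$$\mathsf P(S^*(u;I)>x)\le Cnx^{-p}+Ce^{-cx^2/n},\qquad |S^*(u;I)|_2\le C\sqrt n.\tag{A.1}$$
*The same bounds hold for the sequence $l(u_t-\mathsf E_{t,l}u_t)$, uniformly in $l\ge1$.*

*Proof.* We may take $u_t$ real. Write
$$l(u_t-\mathsf E_{t,l}u_t)=\sum_{j\ge1}u_{t,j},\qquad u_{t,j}=l(\mathsf E_{t,2^jl}-\mathsf E_{t,2^{j-1}l})u_t ,$$
so that $|u_{t,j}|_p\le C4^{-j}/l$. Split $I$ into its $K=\min(n,2^jl)$ nonempty residue classes modulo $2^jl$. Each class has at most $2n/K$ elements, and the $u_{t,j}$ are independent within a class.

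Apply (F1) to each class at level $x2^{-j/2}/(3\cdot2^jl)$. These levels sum to at most $x$ over all classes and all $j$. For given $j$, the probabilities sum to at most
$$Cn2^{-jp/2}x^{-p}+2K\exp(-c2^jKx^2/n).$$
We may assume $cx^2/n\ge1$, as the claim is otherwise trivial. Since $Ke^{-Ky}\le e^{-y}$ for $y\ge1$, summing over $j$ gives the tail bound. Doob's inequality bounds the $L^2$ norm by $\sum_j2^jl\cdot C\sqrt n\,4^{-j}/l\le C\sqrt n$.

For $u$ itself, take $l=1$ and add the independent sequence $\mathsf E_{t,1}u_t$. ∎

We record two consequences. If $T\ll(\gamma L)^{p/2}$, then (A.1) with $x$ a large multiple of $\sqrt{\gamma L}$ gives
$$\max_iS^*(u;I_i)=O_P(\sqrt{\gamma L}).\tag{A.2}$$
This is a union bound, so $u$ may depend on $i$. In particular, under (4), every $(\nu,2)$-shift $y$ satisfies $\max_i\sum_{t\in I_i}\|y_t\|^2=O_P(\gamma)$.

Next, let $u$ be any sequence that satisfies the second bound in (A.1) on all subintervals of $(s,s+\gamma]$. Splitting the range of $h$ dyadically gives, for $h_0\ge1$,
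$$\Big|\max_{h_0\le h\le\gamma}h^{-1}\Big\|\sum_{s<t\le s+h}u_t\Big\|\,\Big|_2\le Ch_0^{-1/2}.\tag{A.3}$$
The same holds for sums over $(s-h,s]$.

**Lemma A.2.** *Let $u$ be a centred stationary $(p,\alpha)$-shift in $\mathbb R^d$, with $p,\alpha>2$ and long-run covariance $I$. If $\gamma\ll T\ll(\gamma L)^{p/2}$, then $a_T\max_k\|M_k(u)\|-b_T$ converges in law to $\mathcal G$.*

*If in addition $u_t$ is a function of $\varepsilon_t$ alone and $\max_{t\le T}\|u_t\|=O_P(\log T)$, there is a coupling with $\max_k\|M_k(u)-\omega_k\|=o_P(L^{-1/2})$.*

*Proof.* Put $l=\lceil\log^2T\rceil$ and $\tau=\sqrt\gamma/\log^{10}T$. Let $\pi$ be the projection onto the ball of radius $\tau$, and set
$$\tilde u_t=\mathsf E_{t,l}u_t,\qquad \bar u_t=\pi(\tilde u_t)-\mathsf E\pi(\tilde u_t).$$
Both are centred $(p,\alpha)$-shifts. By (A.2) applied to $l(u-\tilde u)$,
$$\max_k\|M_k(u-\tilde u)\|=O_P(\sqrt L/l)=o_P(L^{-1/2}).$$

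*Step 1: large observations.* Call a date $s$ large if $\|\tilde u_s\|>\tau$. The weights $w_{k,t}$ sum to zero, so $M_k(\tilde u)=M_k(\bar u)$ unless $(k-\gamma,k+\gamma]$ contains a large date. We show that w.h.p. both have norm at most $\sqrt L$ at every such $k$.

Let $v$ be $\tilde u$ or $\bar u$, and let $x=\sqrt{\gamma L}/4$. Apply (A.1) to $O(T/l)$ overlapping intervals of length $4l$. The probability that some sum of $v$ over an interval of length at most $2l$ exceeds $x$ in norm is at most
$$CT(\gamma L)^{-p/2}+CTe^{-c\gamma L/l}\to0 .$$
The family $\{v_t:|t-s|\ge l\}$ is independent of $\tilde u_s$. So the probability that $S^*(v;[s-2\gamma,s-l])$ or $S^*(v;[s+l,s+2\gamma])$ exceeds $x$ for some large $s$ is at most
$$CT\tau^{-p}\big(\gamma^{1-p/2}+e^{-cL}\big).$$
Fix $c_1\in(2/p,1)$. When $\gamma\ge T^{c_1}$, the factor $T\tau^{-p}$ tends to zero. Otherwise it is at most a power of $\log T$, while the bracket is $O(T^{-c})$. The bound thus tends to zero.

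Outside these events, a window containing a large date splits into at most four intervals of constant weight, each with a sum of norm at most $x$. Hence $\|M_k(v)\|\le\sqrt L$, and w.h.p.
$$\sqrt L\vee\max_k\|M_k(\tilde u)\|=\sqrt L\vee\max_k\|M_k(\bar u)\|.\tag{A.4}$$

*Step 2: coupling.* Divide the dates into periods of length $n_0=\lceil\log^8T\rceil$, each consisting of a main part followed by a gap of length $l$. The sums of $\bar u$ over the main parts are i.i.d., and so are those over the gaps.

Incomplete periods contribute $O(n_0\tau)$ to a window sum. The remaining gaps in a window give summands bounded by $2l\tau$, with total variance $O(l^2\gamma/n_0)=O(\gamma/\log^4T)$. By Bernstein's inequality, their sum exceeds $\sqrt\gamma/\log T$ with probability at most $C\exp(-c\log^2T)$. Both contributions are therefore $O_P(\sqrt\gamma/\log T)$, uniformly in $k$.

Let $\Sigma$ be the covariance of the sum over a main part. Then $\Sigma/n_0=I+O(\log^{-2}T)$, by the following three facts.

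- The autocovariances $\Gamma_j=\mathsf E(u_t-\mathsf E_{t,j}u_t)u_{t-j}^\top$ are $O(j^{-\alpha})$, so $\mathrm{Cov}(\sum_{t=1}^nu_t)=nI+O(1)$.
- By Lemma A.1, $|\sum_{t=1}^n(u_t-\tilde u_t)|_2\le C\sqrt n/l$.
- We have $|\tilde u_t-\bar u_t|_2\le C\tau^{1-p/2}=O(T^{-c})$.

Apply (F2) to the main sums multiplied by $\Sigma^{-1/2}$. On the original scale the error is $O_P(n_0\tau\log T)=O_P(\sqrt\gamma/\log T)$. Write each approximating normal vector as $n_0^{-1/2}\sum z_t$, the sum running over the corresponding period. Incomplete periods of $z$ contribute $O_P(n_0\sqrt{\log T})$. Since $\max_k\|\omega_k\|=O_P(\sqrt L)$, we obtain
$$\max_k\|M_k(\bar u)-\omega_k\|=O_P(1/\log T)=o_P(L^{-1/2}).$$
By (F3), $\max_k\|M_k(\bar u)\|/\sqrt L\to\sqrt2$ in probability. So the two maxima in (A.4) coincide w.h.p., and the first claim follows. Under the additional hypothesis, w.h.p. no date is large, which gives the second. ∎

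**Lemma A.3.** *Let $y$ be a stationary $(\nu,\alpha)$-shift in $\mathbb R^r$ with $\nu>4$ and $\alpha>2$, and let $D$ be the long-run covariance of $\mathrm{Vech}(y_ty_t^\top)$. Suppose that $T^{-1}\sum_t\|\hat y_t-y_t\|^4=O_P(T^{-c})$. Let $\hat D$ be the Bartlett form of $\mathrm{Vech}(\hat y_t\hat y_t^\top)$, centred at its sample mean. Under (2), $\|\hat D-D\|=O_P(1/m)=o_P(1/L)$.*

*Proof.* Let $u_t=\mathrm{Vech}(y_ty_t^\top-\mathsf Ey_ty_t^\top)$, with autocovariances $\Gamma_j=O(j^{-\alpha})$. Put $p=\min(2,\nu/4)>1$ and $v_t=u_tu_{t-j}^\top-\Gamma_j$. Then $|v_t-\mathsf E_{t,l}v_t|_p\le C\max(1,l-j)^{-\alpha}$.

Let $\mathcal F_s=\sigma(\varepsilon_s,\varepsilon_{s-1},\dots)$. The martingale differences $\mathsf E(v_t\mid\mathcal F_{t-l})-\mathsf E(v_t\mid\mathcal F_{t-l-1})$ obey the same bound, and they sum to $v_t$ over $l\ge0$. Burkholder's inequality gives $|\sum_tv_t|_p\le C(j+1)T^{1/p}$. The bias of the Bartlett form is $O(m^{-1}\sum_jj\|\Gamma_j\|)$, so
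$$\|\mathcal V(u)-D\|=O_P(m^2T^{1/p-1})+O(1/m).$$

For any sequence $x$, extended by zero outside $[1,T]$, and any unit vector $b$,
$$b^\top\mathcal V(x)b=\frac1{T(m+1)}\sum_{s\in\mathbb Z}\Big(\sum_{t=s}^{s+m}b^\top x_t\Big)^2\le\frac{m+1}T\sum_t\|x_t\|^2.\tag{A.5}$$
The square root of the left side is thus a seminorm in $x$. By the Cauchy–Schwarz inequality and Lemma A.1, the sequence defining $\hat D$ differs from $u$ by a sequence whose mean square is $O_P(T^{-c})$. Hence $\|\hat D-\mathcal V(u)\|=O_P(\sqrt m\,T^{-c})$. As $m=T^{o(1)}$, the claim follows. ∎

The next lemma isolates what we need from the estimated factors. Say that $\hat G$ *approximates* a sequence $y$ if w.h.p. $\hat g_t=H^\top\hat y_t$, where $\|H\|+\|H^{-1}\|=O_P(1)$, and on each block
$$\hat y_t=y_t+\xi_{i,t}+\zeta_{i,t},\qquad t\in I_i,$$
with the following properties.

- **(P1)** $\max_i\sum_{t\in I_i}\|\zeta_{i,t}\|^2=o_P(1/L)$.
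- **(P2)** $\max_i\{\sum_{t\in I_i}\|\xi_{i,t}\|^2+S^*(y\xi_i^\top;I_i)\}=o_P(\sqrt{\gamma/L})$.
- **(P3)** $\mathsf E\|\xi_{i,t}\|^4\le C/\gamma$, and $|S^*(y\xi_i^\top;I)|_2\le C\sqrt{|I|}$ for all intervals $I\subset I_i$.

**Lemma A.4.** *Suppose that (4) holds and that $\hat G$ approximates a $(\nu,\alpha)$-shift $y$, with $\nu>4$ and $\alpha>2$. Then*
$$\max_iS^*(\hat y\hat y^\top-yy^\top;I_i)=o_P(\sqrt{\gamma/L}).\tag{A.6}$$
*If moreover $y$ is stationary, the matrix $D$ of Lemma A.3 satisfies $D\succeq cI$, and (2) holds, then (3) holds.*

*Proof.* With sums over $I_i$, the quantity in (A.6) is at most the maximum over $i$ of
$$2S^*(y\xi_i^\top;I_i)+2\Big(\sum\|y_t\|^2\sum\|\zeta_{i,t}\|^2\Big)^{1/2}+2\sum\|\xi_{i,t}\|^2+2\sum\|\zeta_{i,t}\|^2 .$$
So (A.6) follows from (P1), (P2) and (A.2).

By (P1) and (P3), $T^{-1}\sum_t\|\hat y_t-y_t\|^4=O_P(1/\gamma)$, so Lemma A.3 applies. The map $\mathrm{Vech}(A)\mapsto\mathrm{Vech}(H^\top AH)$ is linear and invertible, and $T^{-1}\sum_t\hat g_t\hat g_t^\top=I$. Therefore
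$$\mathcal T(k)=\|\hat D^{-1/2}M_k(\mathrm{Vech}\,\hat y\hat y^\top)\|.\tag{A.7}$$
By (A.6), (A.2) and Lemma A.3, this equals $\|D^{-1/2}M_k(\mathrm{Vech}\,yy^\top)\|+o_P(L^{-1/2})$ uniformly in $k$. Lemma A.2 with $p=\nu/2$ gives (3). Since $\hat V$ and $\hat V^{-1}$ are $O_P(1)$, changing $\hat V$ by $o_P(1/L)$ changes $\mathcal T$ by $o_P(L^{-1/2})$. ∎

We turn to the principal components. Define
$$W=\Lambda(\Lambda^\top\Lambda)^{-1},\quad P=I-W\Lambda^\top,\quad \Omega=\lambda(\Lambda^\top\Lambda)^{-1},\quad Y=G+EW,\quad Z=\lambda^{-1/2}EP .$$
Then $P$ is an orthogonal projection, $\|W\|\le\lambda^{-1/2}$, $\Omega\preceq I$ and
$$\lambda^{-1}XX^\top=Y\Omega^{-1}Y^\top+ZZ^\top .$$
Call a pair $(Y,Z)$ *regular* if all $r$ singular values of $Y/\sqrt T$ lie in $[1/\kappa,\kappa]$ and $\|Z\|\le\theta\sqrt T$. For $B\in\mathbb R^{N\times r}$, let
$$\Phi(B)=Z^\top(Y+ZB)\{Y^\top(Y+ZB)\}^{-1}\Omega .$$

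**Lemma A.5.** *Let $(Y,Z)$ be regular, with $\theta$ small enough in terms of $\kappa$. The constants below depend only on $\kappa$.*

*(a) $\Phi$ has a unique fixed point $B$ in $\{\|B\|\le1\}$, and $\|B\|\le C\|Z^\top Y\|/T\le C\theta$.*

*(b) For the pair defined by the data, $\hat G=\hat YH$ with $\hat Y=Y+ZB$ and $\|H\|+\|H^{-1}\|\le C$.*

*(c) Let $(Y^\circ,Z^\circ)$ be a regular pair whose rows in a set $J$ vanish, and let $B^\circ$ be its fixed point. Then*
$$\sqrt T\|B-B^\circ\|\le C\big\{\theta\|\hat Y_J\|+\theta\|(Y-Y^\circ)_{J^c}\|+\|(Z-Z^\circ)_{J^c}\|\big\}.$$

*Proof.* (a) On the unit ball, $\|Y^\top ZB\|\le\kappa\theta T$. So the inverse in $\Phi$ exists and has norm at most $2\kappa^2/T$. Also $\|Z^\top(Y+ZB)\|\le C\theta T$. Thus $\|\Phi(B)\|\le C\theta$, and $\Phi$ has Lipschitz constant at most $C\theta^2\le1/2$. The contraction principle gives the fixed point, and $\|B\|\le2\|\Phi(0)\|$.

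(b) Let $\Psi$ be the diagonal matrix of the $r$ leading eigenvalues of $\lambda^{-1}XX^\top$. Since $\lambda^{-1}XX^\top\succeq YY^\top$, we have $\Psi\succeq(T/\kappa^2)I$. The eigenvector equation reads
$$\hat G=YH+ZZ^\top\hat G\Psi^{-1},\qquad H=\Omega^{-1}Y^\top\hat G\Psi^{-1}.$$
The last term of the first equation has norm at most $\kappa^2\theta^2\sqrt T\le\sqrt T/2$. So the singular values of $YH/\sqrt T$ lie in $[1/2,3/2]$, which bounds $H$ and $H^{-1}$.

Put $B'=Z^\top\hat G(H\Psi)^{-1}$. Then $\|B'\|\le C\theta$ and $\hat G=(Y+ZB')H$. Substituting this, together with $H\Psi=\Omega^{-1}Y^\top\hat G$, into the definition of $B'$ gives $B'=\Phi(B')$. Hence $B'=B$.

(c) By contraction, $\|B-B^\circ\|\le2\|\Phi(B)-\Phi^\circ(B)\|$. Let $\Delta_Y$ and $\Delta_Z$ denote the two norms over $J^c$. Separating the rows in $J$ from the others gives
$$\|Z^\top\hat Y-Z^{\circ\top}(Y^\circ+Z^\circ B)\|\le C\sqrt T\,(\theta\|\hat Y_J\|+\theta\Delta_Y+\Delta_Z),$$
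$$\|Y^\top\hat Y-Y^{\circ\top}(Y^\circ+Z^\circ B)\|\le C\sqrt T\,(\|\hat Y_J\|+\Delta_Y+\Delta_Z).$$
By the bounds in (a), these enter $\|\Phi(B)-\Phi^\circ(B)\|$ with factors $C/T$ and $C\theta/T$ respectively. ∎

Under Assumptions 1 and 2, Lemma A.1 shows that w.h.p. the singular values of $G/\sqrt T$ lie in $[2/\kappa,\kappa/2]$ for a fixed $\kappa$. Also $\|Y-G\|$ and $\|Z\|$ are at most $\|E\|/\sqrt\lambda$. So the data are regular w.h.p. whenever $\theta\to0$ and $\|E\|=o_P(\theta\sqrt{T\lambda})$. From now on, $z_t^\top$ and $\hat y_t^\top$ denote the rows of $Z$ and $\hat Y$, so that
$$\hat y_t=g_t+W^\top e_t+B^\top z_t .$$

**Lemma A.6.** *Under Assumptions 1–3, (4) and (5), $\hat G$ approximates $g$, whether or not $\mathcal H_0$ holds.*

*Proof.* By (5), we can choose $\theta$ with $\rho\ll\theta^2\ll(\gamma L)^{-1/2}$. The data are then regular w.h.p. Note also that $\lambda\ge1/\rho\gg\sqrt{\gamma L}$.

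*Step 1: two independent panels.* Let $\varepsilon^*$ be an independent copy of $\varepsilon$. For given $i$, let $\varepsilon'$ equal $\varepsilon$ on $((i-2)\gamma,(i+1)\gamma]$ and $\varepsilon^*$ elsewhere. Let $\varepsilon''$ make the opposite choice at every date. The sequences $\varepsilon'$ and $\varepsilon''$ are independent, and each has the law of $\varepsilon$. We mark quantities generated by them with one and two primes.

Let $J_i=((i-2)\gamma,(i+2)\gamma]\cap[1,T]$, which is covered by two blocks. Define
$$\Delta_Y=\max_i\big\{\|(G-G')_{I_i}\|_F+\|(Y-Y')_{I_i}\|_F+\|(Y-Y'')_{J_i^c}\|_F\big\},$$
$$\Delta_Z=\max_i\big\{\|(Z-Z')_{I_i}\|_F+\|(Z-Z'')_{J_i^c}\|_F\big\}.$$
Suppose two versions of date $t$ share their last $l$ innovations. In $L^\nu$, their rows of $G$ and $Y$ then differ by at most $Cl^{-2}$, and their rows of $Z$ by at most $C\sqrt{N/\lambda}\,l^{-\beta}$.

For $t\in I_i$, the panel with one prime shares at least $\gamma$ innovations with the data. The panel with two primes coincides with the data before $J_i$, and shares $t-(i+1)\gamma>\gamma$ innovations after $J_i$. Sum the squares by Minkowski's inequality, and pay a factor $T^{1/\nu}$ for the maximum over $i$. This gives
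$$\Delta_Y=O_P(T^{1/\nu}\gamma^{-3/2})=o_P(1/\gamma),\qquad \Delta_Z=O_P\big(T^{1/\nu}\sqrt{\rho T}\,\gamma^{1/2-\beta}\big)=o_P(\theta\sqrt\gamma).\tag{A.8}$$
Here we used $N/\lambda\le\rho T$, condition (4) and $\beta>(\nu+2)/8$.

Form $(Y^\circ,Z^\circ)$ from $(Y'',Z'')$ by setting the rows in $J_i$ to zero. Let $B_i$ be its fixed point if it is regular, and let $B_i=0$ otherwise. Uniformly in $i$,
$$\|Y^\circ-G\|\le\|G_{J_i}\|+\|Y-G\|+\Delta_Y=o_P(\sqrt T),\qquad \|Z^\circ\|\le\|Z\|+\Delta_Z=o_P(\theta\sqrt T).$$
So w.h.p. all these pairs are regular.

*Step 2: the decoupled term.* Set
$$\xi_{i,t}=W^\top e_t'+B_i^\top z_t'=\lambda^{-1/2}Q_i^\top e_t',\qquad Q_i=\sqrt\lambda\,W+PB_i .$$
The matrix $Q_i$ is a function of $\varepsilon''$, and $\|Q_i\|\le2$. Conditionally on $\varepsilon''$, Assumption 3(i) shows that $\|Q_i^\top e_t'\|^2$ and $g_t'e_t'^\top Q_i$ are $(\nu/2,2)$-shifts with nonrandom constants. The latter is centred. Applying (A.1) conditionally, followed by the union bound of (A.2), gives
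$$\max_i\sum_{t\in I_i}\|\xi_{i,t}\|^2=O_P(\gamma/\lambda),\qquad \max_iS^*(g'\xi_i^\top;I_i)=O_P(\sqrt{\gamma L/\lambda}).$$
Both are $o_P(\sqrt{\gamma/L})$. Replacing $g'$ by $g$ costs $O_P(\Delta_Y\sqrt{\gamma/\lambda})=o_P(1)$, so (P2) holds. Property (P3) follows from $\mathsf E\|\xi_{i,t}\|^4\le C\lambda^{-2}$, the $L^2$ bound in (A.1), and $|(g_t-g_t')\xi_{i,t}^\top|_2\le C\gamma^{-2}$.

*Step 3: the remainder.* We have
$$\zeta_{i,t}=W^\top(e_t-e_t')+B_i^\top(z_t-z_t')+(B-B_i)^\top z_t .$$
Let $\mu=\max_i\|\hat Y_{I_i}\|$, so that $\|\hat Y_{J_i}\|\le2\mu$. Lemma A.5(a) and (c), with $\|Z\|\le\theta\sqrt T$, give w.h.p.
$$\max_i\Big(\sum_{t\in I_i}\|\zeta_{i,t}\|^2\Big)^{1/2}\le C(\Delta_Y+\theta\Delta_Z+\theta^2\mu).\tag{A.9}$$
Insert this bound into $\hat y_t=g_t+\xi_{i,t}+\zeta_{i,t}$. We get $\mu\le O_P(\sqrt\gamma)+C\theta^2\mu$, and hence $\mu=O_P(\sqrt\gamma)$. By (A.8), the right side of (A.9) is then $O_P(\gamma^{-1}+\theta^2\sqrt\gamma)=o_P(L^{-1/2})$. This is (P1). ∎

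**Lemma A.7.** *Under Assumptions 1, 2, 4 and (6), $\hat G$ approximates $g$, whether or not $\mathcal H_0$ holds.*

*Proof.* Here $\|E\|^2/(T\lambda)=O_P(N^{-1}+T^{-1/2})=o_P(1)$, so the data are regular w.h.p. for some $\theta\to0$. Since $\|Z^\top Y\|\le\lambda^{-1/2}\|E^\top G\|+\lambda^{-1}\|E\|^2$, Lemma A.5(a) gives $\|B\|=O_P(T^{-1/2}+N^{-1})$.

Take $\xi_{i,t}=W^\top e_t$ and $\zeta_{i,t}=B^\top z_t$, and let $n=T/\gamma$. Assumption 4 and (F4) give
$$|z_t|_{2q}\le C,\qquad |\xi_{i,t}|_{2q}\le CN^{-1/2},\qquad |S^*(g\xi_i^\top;I)|_q\le C\sqrt{|I|/N}.$$
As $N\gg\sqrt\gamma$, (P3) follows. A maximum over blocks costs a factor $Cn^{1/q}$. So the quantities in (P1) and (P2) are respectively
$$O_P\{(T^{-1}+N^{-2})\gamma n^{1/q}\}\qquad\text{and}\qquad O_P\{n^{1/q}(\gamma/N+\sqrt{\gamma/N})\}.$$
They have the required orders, by (6) and because $n^{1/q-1}\log n\to0$. ∎

### A.2 Proof of Theorem 1

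Sufficiency follows from Lemmas A.4 and A.6.

For necessity, take any $\Lambda$ with $\Lambda^\top\Lambda=\lambda I$. We work along a subsequence on which the condition in question fails. For other $T$, take i.i.d. standard normal factors and no errors.

**Failure of (4).** Suppose $T\ge c(\gamma L)^{\nu/4}$. Let $e_t=0$, let $y_t$ be i.i.d. $\mathcal N(0,I_r)$, and let $A^2=4\sqrt{\gamma L}$. Obtain $f_t$ from $y_t$ by replacing its first coordinate with $A\,\mathrm{sign}(y_{1t})$, independently over $t$ and with probability $1/T$. Since $A^\nu/T=O(1)$ and $A^4/T\to0$, Assumptions 1–3 hold.

With probability tending to $e^{-1}$, exactly one replacement occurs, at a date $s\in[\gamma,T-\gamma]$. Condition on this event. Identity (A.7) holds with $\hat y_t=f_t$. The first coordinate of $M_s(\mathrm{Vech}\,ff^\top)$ is
$$A^2/\sqrt{2\gamma}+O_P(1)=2\sqrt{2L}+O_P(1).$$
The replacement changes the centred sequence of squared first coordinates by $(A^2-y_{1s}^2)(\mathbb I_{\{t=s\}}-1/T)$. By (A.5), the seminorm of this change is $O_P(A^2/\sqrt T)=o_P(1)$. Lemma A.3 for the Gaussian sequence then gives $\hat D_{11}\to2$.

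By the Cauchy–Schwarz inequality, $\|\hat D^{-1/2}x\|\ge|x_1|/\hat D_{11}^{1/2}$ for every $x$. Thus $\mathcal T\ge(2+o_P(1))\sqrt L$, and $a_T\mathcal T-b_T\to\infty$ on this event. So (3) fails.

**Failure of (5).** We may now assume (4). Suppose $\rho\sqrt{\gamma L}\ge2c_1>0$, and put $\delta=c_1/\sqrt{\gamma L}\le\rho/2$. For a phase $\phi\in\{1,\dots,2\gamma\}$, let $h_t=1$ if $\lfloor(t+\phi)/\gamma\rfloor$ is even and $h_t=0$ otherwise. Define $s(k)=\gamma^{-1}\sum_tw_{k,t}h_t$, and let $f_t$ be i.i.d. $\mathcal N(0,I_r)$.

We construct errors satisfying Assumption 3, and an i.i.d. $\mathcal N(0,I_r)$ sequence $y_t$, such that $\max_t\|\hat y_t-y_t\|=O_P(\delta\sqrt{\log T})$ and, uniformly in $k$,
$$\sum_tw_{k,t}\hat y_t\hat y_t^\top=\sum_tw_{k,t}y_ty_t^\top+\iota\,\delta\gamma\,s(k)I+o_P(\delta\gamma),\qquad\iota\in\{1,2\}.\tag{A.10}$$
Passing to a further subsequence, there are two cases.

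*Case $N\le T$.* Then $\delta\lambda\le1$. Let $e_t=\sqrt{\delta h_t}\,\Lambda v_t$, with $v_t$ i.i.d. $\mathcal N(0,I_r)$ and independent of the factors. Assumption 3 holds and $Z=0$. Hence
$$\hat y_t=f_t+\sqrt{\delta h_t}\,v_t=\sqrt{1+\delta h_t}\,y_t,$$
where the $y_t$ are i.i.d. standard normal. By (A.2), $\sum_tw_{k,t}h_t(y_ty_t^\top-I)=O_P(\sqrt{\gamma L})=o_P(\gamma)$ uniformly in $k$. So (A.10) holds with $\iota=1$.

*Case $N>T$.* Then $\sigma^2=\delta T\lambda/(N-r)\le2$ for large $T$. Let $e_t=\sigma\sqrt{h_t}\,Pv_t$, with $v_t$ i.i.d. $\mathcal N(0,I_N)$ and independent of the factors. The usual bound on the norm of a Gaussian matrix gives Assumption 3(ii), and part (i) is immediate. Now $Y=G$ and $\Omega=I$, and we take $y_t=f_t$.

The matrix $K=ZZ^\top/T$ is independent of $G$. The same norm bound and chi-square concentration give
$$\|K\|=O_P(\delta),\qquad \max_t|K_{tt}-\delta h_t|=o_P(\delta).$$
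So Lemma A.5 applies. The fixed point equation becomes $\hat Y=G+K\hat Y\Xi$, where $\Xi=(G^\top\hat Y/T)^{-1}=I+o_P(1)$.

Since $\delta=O(T^{-c})$, we can fix $j_0\ge1$ with $\delta^{j_0-1}\sqrt T\to0$. Iteration gives $\hat Y=\sum_{j=0}^{j_0}K^jG\,\Xi^j+O_P(\delta^2)$ in norm. Given $K$, the entries of $K^jG$ are centred normal with variance at most $\|K\|^{2j}$, so they are uniformly $O_P(\delta^j\sqrt{\log T})$. This proves the bound on $\hat y_t-y_t$. With $\mathcal W_k=\mathrm{diag}(w_{k,1},\dots,w_{k,T})$, it also gives
$$\hat Y^\top\mathcal W_k\hat Y=G^\top\mathcal W_kG+G^\top\mathcal W_kKG\,\Xi+(G^\top\mathcal W_kKG\,\Xi)^\top+O_P(\gamma\delta^2\log T).$$
We have $\|\mathcal W_kK\|_F\le\sqrt{2\gamma}\|K\|$. The Hanson–Wright inequality, conditionally on $K$, and a union bound over $k$ yield
$$G^\top\mathcal W_kKG=\mathrm{tr}(\mathcal W_kK)I+O_P(\delta\sqrt\gamma\log T)=\delta\gamma\,s(k)I+o_P(\delta\gamma).$$
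So (A.10) holds with $\iota=2$.

*Conclusion in both cases.* Suppose (3) held for every sequence of phases. It would then hold uniformly in the phase, and hence for a uniformly distributed $\phi$. Take such a $\phi$. It is independent of $y$, since the law of $y$ does not depend on the phase.

Let $D$ be the covariance of $\mathrm{Vech}(y_ty_t^\top)$, and let $b=\iota c_1D^{-1/2}\mathrm{Vech}(I)\ne0$. Note that $\delta\gamma/\sqrt{2\gamma}=c_1/a_T$. By (A.7), (A.10), Lemma A.3 and the coupling in Lemma A.2,
$$\mathcal T=\max_k\|\omega_k+a_T^{-1}s(k)b\|+o_P(a_T^{-1}),$$
with $\omega$ independent of $\phi$. Let $k^*$ maximise $\|\omega_k\|$, and put $\vartheta=\omega_{k^*}/\|\omega_{k^*}\|$. Projecting on $\vartheta$ gives
$$a_T\mathcal T-b_T\ge\big(a_T\max_k\|\omega_k\|-b_T\big)+s(k^*)\,b^\top\vartheta+o_P(1).$$
By orthogonal invariance, $\vartheta$ is uniform on the unit sphere and independent of $\max_k\|\omega_k\|$. The law of $s(k)$ does not depend on $k$ and tends to the uniform law on $[-1,1]$. In particular, $s(k^*)$ is independent of $\omega$.

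The right side therefore converges in law to $\mathcal G+\chi$, where $\chi$ is bounded, symmetric, nondegenerate and independent of $\mathcal G$. By dominated convergence and Jensen's inequality,
$$\lim_{x\to\infty}\frac{\mathsf P(\mathcal G+\chi>x)}{\mathsf P(\mathcal G>x)}=\mathsf Ee^\chi>1 .$$
This contradicts (3) for all large $x$. ∎

### A.3 Proof of Theorem 2

Part (a) follows from Lemmas A.4 and A.7.

For (b), $x_tx_t^\top$ is a $(2,\alpha)$-shift in the Frobenius norm. Its autocovariances in the Frobenius inner product are thus $O(j^{-\alpha})$, uniformly in $N$. It follows that
$$\Big\|T^{-1}\sum_tx_tx_t^\top-\mathsf Ex_1x_1^\top\Big\|_F=O_P(T^{-1/2}).$$
Let $\hat U$ and $\hat\Psi$ contain the $r$ leading eigenvectors and eigenvalues of the sample matrix. By the Davis–Kahan theorem, $\|\hat UO-U\|=O_P(T^{-1/2})$ for some orthogonal $O$. By Weyl's inequality, $\hat\Psi$ and $\hat\Psi^{-1}$ are $O_P(1)$.

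Put $y_t=U^\top x_t$ and $\hat y_t=(\hat UO)^\top x_t$, so that $\hat g_t=\hat\Psi^{-1/2}O\hat y_t$. Take $\xi_{i,t}=0$ and $\zeta_{i,t}=\hat y_t-y_t$. Applying (A.2) to the centred scalar sequence $\|x_t\|^2-\mathsf E\|x_t\|^2$ gives
$$\max_i\sum_{t\in I_i}\|\zeta_{i,t}\|^2=O_P(\gamma/T)=o_P(1/L).$$
Hence $\hat G$ approximates $y$, and Lemma A.4 applies. ∎

### A.4 Proof of Theorem 3

Given Lemmas A.6 and A.7, the argument follows the pattern of Eichinger and Kirch (2018). W.h.p. we can write $\mathcal T(k)=\|\mathcal A(\mathbf s_k+\mathbf n_k)\|$, where $\|\mathcal A\|+\|\mathcal A^{-1}\|=O_P(1)$ and
$$\mathbf s_k=M_k(\mathrm{Vech}\,\mathsf Egg^\top),\qquad \mathbf n_k=M_k(v),\qquad v_t=\mathrm{Vech}(\hat y_t\hat y_t^\top-\mathsf Eg_tg_t^\top).$$
By (A.2) and (A.6), $\max_k\|\mathbf n_k\|=O_P(\sqrt L)$. By the spacing condition, $\mathbf s_k=(\gamma-|k-k_j|)\delta_j/\sqrt{2\gamma}$ when $|k-k_j|\le\gamma$, and $\mathbf s_k=0$ when there is no such $j$.

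*(a)* We may take $\epsilon<\min(\eta/2,1-\eta)$. The following statements hold simultaneously w.h.p.

- $\mathcal T(k)<\Theta_T$ whenever $k$ is further than $\gamma$ from every change point.
- $\mathcal T(k_j)>\Theta_T$ for all $j$.
- $\mathcal T(k')>\mathcal T(k)$ whenever $|k'-k_j|+\epsilon\gamma\le|k-k_j|\le\gamma$.

A date with $\epsilon\gamma<|k-k_j|\le\gamma$ is then beaten by the date $\lceil\epsilon\gamma\rceil$ steps closer to $k_j$, so it is not selected. The smallest maximiser over $|k-k_j|\le\gamma$ lies within $\epsilon\gamma$ of $k_j$, and it is selected because $\epsilon+\eta<1$. No other date within $\epsilon\gamma$ of $k_j$ is selected, because $2\epsilon<\eta$.

*(b)* Let $s\in\{k_j-\gamma,k_j,k_j+\gamma\}$. We claim that, uniformly over $h_0\ge1$,
$$\max_{h_0\le h\le\gamma}h^{-1}\Big\|\sum_{s<t\le s+h}v_t\Big\|=O_P(h_0^{-1/2}),\tag{A.11}$$
and likewise for $(s-h,s]$. Choose a block $I_i$ containing the intervals concerned, and expand $\hat y_t=g_t+\xi_{i,t}+\zeta_{i,t}$.

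The terms $g_tg_t^\top-\mathsf Eg_tg_t^\top$ and $g_t\xi_{i,t}^\top$ obey (A.3), by Lemma A.1 and (P3). Taking $h_0=1$ shows that $\sum\|g_t\|^2=O_P(h)$ uniformly in $h$. By (P1), the sums of $g_t\zeta_{i,t}^\top$ and $\|\zeta_{i,t}\|^2$ are therefore $O_P(\sqrt h)$. Finally, by (P3),
$$\sum_{s<t\le s+h}\|\xi_{i,t}\|^2\le\sqrt h\,\Big(\sum_{t\in I_i}\|\xi_{i,t}\|^4\Big)^{1/2}=O_P(\sqrt h).$$
This proves (A.11).

For $1\le h=|k-k_j|\le\gamma$, factorising the difference of squares gives
$$\mathcal T^2(k)-\mathcal T^2(k_j)=-\frac{h(2\gamma-h)}{2\gamma}\,\big\langle\mathcal A(\delta_j+p_k),\,\mathcal A(\delta_j+p_k')\big\rangle,$$
where
$$p_k=\frac{\sqrt{2\gamma}}h(\mathbf n_{k_j}-\mathbf n_k),\qquad p_k'=\frac{\sqrt{2\gamma}}{2\gamma-h}(\mathbf n_{k_j}+\mathbf n_k).$$
Here $\max_k\|p_k'\|=O_P(\sqrt{L/\gamma})=o_P(d_j)$. The vector $hp_k$ is a combination of three sums of the form in (A.11), with coefficients $\pm1$ and $\pm2$.

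Take $h_0=C_1d_j^{-2}$, which is at least one for large $C_1$ because $d_j\le C$. Then $\max_{h\ge h_0}\|p_k\|/d_j=O_P(C_1^{-1/2})$. The condition number of $\mathcal A$ is $O_P(1)$. So, with limiting probability arbitrarily close to one for large $C_1$, the inner product is positive for all $h_0\le h\le\gamma$. By the proof of (a), $\mathcal T(\hat k_j)\ge\mathcal T(k_j)$ w.h.p. On the intersection of these events, $|\hat k_j-k_j|<C_1d_j^{-2}$. ∎
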